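\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Selection of the number of clusters in large populations of weakly pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical, globally pulse-coupled oscillators with independent, uniformly distributed initial phases. Suppose that the $m$-th harmonic of the phase response curve has the largest growth rate, that $m$ equal clusters are stable against relative displacements, and that the harmonics $2m,3m,\dots$ obey explicit bounds. We prove that for sufficiently weak coupling $\varkappa$ the population converges to exactly $m$ clusters of nearly equal size with probability at least $1-2e^{-c\varkappa^2N}$. For the response curves of L\"ucken and Yanchuk with $1/2<\beta\le3/4$ this establishes the emergence of two clusters at weak coupling, although stable three-cluster states coexist with them. Every $m\ge3$ is selected by some positive unimodal curve.
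\end{abstract}

\section{Introduction}

A population of identical oscillators often splits into a few synchronous groups which fire in turn. Such cluster states matter in neuroscience, where stimulation techniques try to create them in order to suppress pathological synchrony \cite{Tass}. One would like to predict the number of clusters from the phase response curve (PRC), which can be measured on a single cell.

L\"ucken and Yanchuk \cite{LY1,LY2} studied this question for a family $Z_\beta$ of positive unimodal PRCs. In their simulations, an initially incoherent population splits into two clusters when the maximum of the PRC lies in the first half of the period. They also determined which two-cluster states are stable. Stability does not explain the observation, however, since at weak coupling the same system has stable three-cluster states (Sec.~\ref{sec5}). What is needed is the size of the basins of attraction.

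In this paper we solve the basin problem for weak coupling and an explicit class of PRCs. We show that the fastest growing harmonic fixes the number of clusters. As the population grows, all other outcomes together take up an exponentially small fraction of the phase space. The class contains $Z_\beta$ for $1/2<\beta\le3/4$, including the value $\beta=0.7$ simulated in \cite{LY1}.

\subsection{Pulse-coupled oscillators}

Mirollo and Strogatz \cite{MS} proved synchronization from almost all initial conditions for excitatory integrate-and-fire oscillators. Mauroy and Sepulchre \cite{MSe} treated clustering in related models. Both analyses depend on monotonicity, which is not available for a PRC that vanishes at the spike. For such curves, the local stability of synchrony and of two-cluster states is described in \cite{GE,LY2}. The corresponding conditions for cluster states of averaged phase models are due to Golomb \textit{et al.} \cite{GHSS} and Okuda \cite{Ok}.

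The prediction of the number of clusters from the most unstable Fourier mode is familiar from other particle systems \cite{GPY}. The work closest to ours is that of Bruno, Pasqualotto and Agazzi \cite{BPA}. For gradient systems on the circle, they prove that random initial data follow the mean-field solution generated by the dominant mode, and our Lemma~\ref{lem1} is a counterpart of this. The collapse of that solution to one cluster per wavelength is their Assumption~3, and their results concern times of order $\log N$. Here we prove the collapse for a class of systems which need not be gradient, and we follow the finite population for all time.

\subsection{Phase-response curve as a parameter}

Throughout, the PRC $Z$ is $2\pi$-periodic, $Z'$ is Lipschitz continuous, and $Z(0)=0$. The second derivative may jump at the spike. Put
\[
\hat Z_k=\frac1{2\pi}\int_0^{2\pi}Z(\varphi)e^{-ik\varphi}d\varphi,\qquad
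\Lambda_k=-ik\hat Z_k,\qquad \lambda_k=\Re\Lambda_k .
\]
As we shall see, $\lambda_k$ is the growth rate of the $k$-th harmonic in an incoherent population. For an integer $m\ge1$ let $a_l=2\pi l/m$. We use three hypotheses.

\begin{itemize}
\item[(H1)] $\lambda_m>0$, and $\lambda_m>\lambda_k$ for all $k\ge1$ with $k\ne m$.
\item[(H2)] The numbers $\nu_q=\frac1m\sum_{l=1}^{m}Z'(a_l)(1-e^{-iqa_l})$, $q=1,\dots,m-1$, have negative real parts.
\item[(H3)] With $B=|\Lambda_m|/\lambda_m$ and $\alpha_k=(k^2-1)\Lambda_{km}/\lambda_m$, one of the following holds:
\begin{itemize}
\item[(a)] $|\alpha_k|\le A:=1/(5B)$ for all $k\ge2$;
\item[(b)] $B\le6/5$, and there is $A\in[0,2/3]$ such that $|\alpha_k|\le A$ and $|\alpha_k-A|\le A/4$ for all $k\ge2$.
\end{itemize}
\end{itemize}

Hypothesis (H2) is Okuda's condition for the stability of the distances between $m$ equal clusters. For $m=2$ it reads $Z'(\pi)<0$. Case (a) of (H3) covers all trigonometric polynomials of degree less than $2m$. Case (b) is meant for PRCs with a jump of $Z''$ at the spike, whose coefficients $\Lambda_k$ decay only like $k^{-2}$. Our main example is the family of \cite{LY1},
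\begin{equation}
Z_\beta(\varphi)=1-\cos\Big(\varphi+(2\beta-1)\frac{\varphi(2\pi-\varphi)}{2\pi}\Big),\qquad\varphi\in[0,2\pi].\label{Zb}
\end{equation}

\subsection{System description}

Between spikes the phases obey $\dot\varphi_j=1$. When $\varphi_k$ reaches $2\pi$, it is reset to $0$ and the other phases jump:
\begin{equation}
\varphi_j\mapsto\mu(\varphi_j)=\varphi_j+\frac\varkappa NZ(\varphi_j).\label{model}
\end{equation}
Simultaneous spikes are applied one after another. We assume $0<\varkappa\max|Z'|<1$, so that the oscillators keep their order.

Label them so that $0\le\varphi_1\le\dots\le\varphi_N<2\pi$ at $t=0$. Lift the phases to $\mathbb R$ and put $\theta_j=\varphi_j-t$. These variables are constant between spikes, and a spike of oscillator $k$ acts by
\[
S_k(\theta)_j=\theta_j+\frac\varkappa NZ(\theta_j-\theta_k),\qquad j=1,\dots,N.
\]
One round of spikes is given by the \textit{return map} $K=S_1\circ\dots\circ S_N$. It is a $C^1$ diffeomorphism of $\mathbb R^N$ which commutes with translations by $2\pi\mathbb Z^N$ and by constant vectors. We regard states modulo constants. Accordingly, $\|\xi\|$ denotes the supremum norm and $|\xi|=\inf_{c\in\mathbb R}\|\xi-c\|$.

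An \textit{$m$-cluster state} is a fixed point of $K$, modulo constants, whose coordinates take exactly $m$ values modulo $2\pi$. It represents a periodic firing pattern. It is \textit{stable} if all its multipliers lie inside the unit circle.

\section{Main results}

All probabilities refer to independent initial phases, uniformly distributed on $[0,2\pi)$. They are therefore fractions of the volume of the phase space.

\begin{theorem}\label{th1}
Let $Z$ satisfy {\rm(H1)--(H3)}. There is $c>0$, and for each $\delta\in(0,1)$ there is $\varkappa_0>0$, such that for $0<\varkappa<\varkappa_0$ and all $N$ the following event has probability at least
\[
1-2e^{-c\varkappa^2N}.
\]
The orbit converges to a stable $m$-cluster state, each cluster contains at least $(1-\delta)N/m$ oscillators, and the distances between neighboring clusters differ from $2\pi/m$ by at most $\delta$.

The probability of this event also tends to one when $\varkappa\to0$ and $N\to\infty$ at arbitrary relative rates.
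\end{theorem}

\begin{theorem}\label{th2}
For $1/2<\beta\le3/4$, the PRC $Z_\beta$ satisfies {\rm(H1)--(H3)} with $m=2$, so Theorem~\ref{th1} applies to it.

For every $\beta\in(1/2,1]$ there is $C$ such that, for small $\varkappa$ and large $N$, the orbit converges to a stable three-cluster state with probability at least $e^{-CN}$.
\end{theorem}

Thus the exceptional set in Theorem~\ref{th1} need not be a null set, and an exponential bound in $N$ is the best possible kind. The next result shows that the position of the maximum of the PRC does not determine the outcome.

\begin{theorem}\label{th3}
For every $m\ge3$ there is a PRC satisfying {\rm(H1)--(H3)} which is positive and unimodal on $(0,2\pi)$, has $Z(0)=Z'(0)=0$, and attains its maximum in the second half of the period.
\end{theorem}

The proof of Theorem~\ref{th1} follows the population through three stages. Random initial data leave the incoherent state along one particular mean-field orbit (Sec.~\ref{sec3}). This orbit collapses to $m$ equal clusters (Appendix). Finally, the remaining oscillators are captured by the clusters (Sec.~\ref{sec4}). Constants $C$ and terms $O(\cdot)$ are always independent of $N$ and $\varkappa$.

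\section{Appearance of clusters from the splay state}\label{sec3}

\subsection{Inadequacy of averaging over finite times}

We identify $\theta\in\mathbb R^N$ with the step function equal to $\theta_j$ on $[2\pi(j-1)/N,2\pi j/N)$, extended by $\theta(x+2\pi)=\theta(x)+2\pi$. Then all population sizes fit into the space $\id+X$, where $\id(x)=x$ and $X$ consists of the bounded measurable $2\pi$-periodic functions. The map
\[
F(\theta)(x)=\frac1{2\pi}\int_0^{2\pi}Z\big(\theta(x)-\theta(x')\big)\,dx'
\]
has a bounded Lipschitz derivative on this space. For step functions,
\begin{equation}
K(\theta)=\theta+\varkappa F(\theta)+O(\varkappa^2),\qquad DK(\theta)=I+\varkappa DF(\theta)+O(\varkappa^2).\label{euler}
\end{equation}
Indeed, all intermediate states in one round lie within $C\varkappa$ of $\theta$. Each $DS_k-I$ has norm and Lipschitz constant at most $C\varkappa/N$, and multiplying out the $N$ factors gives (\ref{euler}).

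Hence $K^n$ approximates the flow of $\dot\theta=F(\theta)$ at time $t=\varkappa n$, with an error $O(\varkappa)$ on bounded time intervals. This alone says nothing about clusters: random initial data are close to $\id$, which is an equilibrium modulo constants. We have to resolve their distance from the exact equilibrium of $K$.

\subsection{Splay state and its fastest unstable direction}

Let $\phi_0=0$ and $\phi_{j+1}=\mu(\phi_j)+\tau$, where $\tau>0$ is the unique number for which $\phi_N=2\pi$. The \textit{splay state} is $\theta^*=(\phi_1,\dots,\phi_N)$. Since $S_N\theta^*=(\phi_2,\dots,\phi_N,\phi_1+2\pi)-\tau$, it is fixed by $K$ modulo constants. Summing the recursion gives
\[
\phi_j=\frac{2\pi j}N+\frac\varkappa N\Big(\sum_{i<j}Z(\phi_i)-\frac jN\sum_{i<N}Z(\phi_i)\Big),
\]
and therefore
\begin{equation}
\theta^*=\id+\varkappa\chi+O(\varkappa^2+N^{-1}),\qquad\chi(x)=\frac1{2\pi}\int_0^x(Z-\hat Z_0).\label{splay}
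\end{equation}

The operator $L=DF(\id)$ is a compact convolution operator on $X$ with $Le^{ikx}=\Lambda_ke^{ikx}$. Let $\Pi$ be the Fourier projection onto $e^{\pm imx}$, and write $\lambda=\lambda_m$. By (H1) there is $\lambda'<\lambda$ such that
\begin{equation}
|e^{tL}\Pi\xi|=e^{\lambda t}|\Pi\xi|,\qquad\|e^{tL}(I-\Pi)\|\le Ce^{\lambda't},\qquad t\ge0.\label{gap}
\end{equation}

Put $R(\xi)=F(\id+\xi)-\hat Z_0-L\xi=O(\|\xi\|^2)$. For $p$ in the range of $\Pi$ with $|p|=1$, consider
\[
\xi(t)=e^{tL}p+\int_{-\infty}^te^{(t-t')L}R(\xi(t'))\,dt' .
\]
For sufficiently negative $t_0$, the right-hand side is a contraction on the set of curves with $\|\xi(t)\|\le2e^{\lambda t}$, $t\le t_0$, and values in the continuous $2\pi/m$-periodic functions. We obtain a solution of $\dot\theta=F(\theta)$, which extends to all $t$:
\begin{equation}
\Theta_p(t)=\id+\hat Z_0t+\xi_p(t),\qquad\xi_p(t)=e^{tL}p+O(e^{2\lambda t})\quad(t\to-\infty).\label{Theta}
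\end{equation}
The function $\xi_p(t)$ is $2\pi/m$-periodic, and a change of $p$ only translates it in $x$.

\begin{lemma}\label{lem1}
Assume {\rm(H1)}. Given $M\ge2$, $T\ge0$ and $\delta>0$, there is $\varepsilon>0$ with the following property. If $\varkappa<\varepsilon$, $N>1/\varepsilon$, and $\xi=\theta-\theta^*$ satisfies
\begin{equation}
0<|\xi|<\varepsilon,\qquad|\xi|\le M|\Pi\xi|,\label{cone}
\end{equation}
then $|K^n\theta-\Theta_p(T)|<\delta$ for some $n$ and $p$.
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$ be small. By (\ref{gap}), for large $T_0$ the operator $e^{T_0L}$ maps the cone $|\xi|\le M|\Pi\xi|$ into the cone $|\xi-\Pi\xi|\le\frac\eta2|\Pi\xi|$ and multiplies $|\Pi\xi|$ by $e^{\lambda T_0}\ge3$. Let $n_0=\lceil T_0/\varkappa\rceil$. By (\ref{euler}) and (\ref{splay}),
\[
|K^{n_0}(\theta^*+\xi)-\theta^*-e^{T_0L}\xi|\le C(T_0)\,(\varkappa+N^{-1}+|\xi|)\,|\xi| .
\]
So there is $a>0$ such that, for $\varkappa,N^{-1},|\Pi\xi|\le a$, the map $K^{n_0}$ sends the first cone into $|\xi-\Pi\xi|\le\eta|\Pi\xi|$ and multiplies $|\Pi\xi|$ by a factor between $2$ and $2e^{\lambda T_0}$. We may assume $2ae^{\lambda T_0}\le\eta$.

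For small $\varepsilon$, iteration of $K^{n_0}$ leads to a state $\tilde\theta=\theta^*+\xi$ in the narrow cone with $a<|\Pi\xi|\le\eta$. Write $\Pi\xi=e^{t_1L}p$ with $|p|=1$. If $\varepsilon\le\eta a$, then (\ref{splay}) and (\ref{Theta}) give
\[
|\tilde\theta-\Theta_p(t_1)|\le C\eta e^{\lambda t_1}.
\]

Let $d(t)$ be the distance between $\Theta_p(t)$ and the solution of $\dot\theta=F(\theta)$ which equals $\tilde\theta$ at time $t_1$. For $t\le T$, and as long as $d(t)\le e^{\lambda t}$, variation of constants gives
\[
e^{-\lambda t}d(t)\le C\eta+C(T)\int_{t_1}^te^{\lambda t'}\,e^{-\lambda t'}d(t')\,dt' .
\]
By Gronwall's inequality, $d(t)\le C'(T)\eta e^{\lambda t}$ with $C'(T)$ independent of $t_1$ and $\eta$. We choose $\eta$ at the outset so that $C'(T)\eta<1$ and $d(T)<\delta/2$. The length of $[t_1,T]$ is bounded in terms of $a$ and $T$. By (\ref{euler}), the iterates of $\tilde\theta$ follow the solution on this interval to within $\delta/2$ when $\varkappa$ is small.
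\end{proof}

\subsection{Heteroclinic orbit to $m$ clusters}

We call a state \textit{$\delta$-clustered} if, for some $c$, each of the $m$ arcs $[c+a_l-\delta,c+a_l+\delta]$ contains at least the fraction $(1-\delta)/m$ of the phases modulo $2\pi$. The field produced by $m$ equal, equidistant clusters is
\[
V(x)=\frac1m\sum_{l=1}^mZ(x-a_l).
\]
In the Appendix (Theorem~\ref{th4}) we derive two facts from (H1) and (H3).

\begin{itemize}
\item[(P1)] For every $\delta>0$, the state $\Theta_p(T)$ is $\delta$-clustered for all large $T$.
\item[(P2)] The function $V-V(0)$ has exactly two zeros in $[0,2\pi/m)$, namely $0$ and some $x_u$, and $V'(0)<0<V'(x_u)$.
\end{itemize}

\section{$m$-cluster states}\label{sec4}

\subsection{Stability of $m$-cluster states}

A $\delta$-clustered state may still have $\delta N$ oscillators at arbitrary positions. We show that they neither destroy the clusters nor form additional ones.

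\begin{lemma}\label{lem2}
Assume {\rm(H2)} and {\rm(P2)}. There are $C$ and $\delta_0>0$ such that for $\varkappa\le\delta\le\delta_0$ almost every $\delta$-clustered $\theta\in\mathbb R^N$ converges to a stable $m$-cluster state. Its clusters contain at least $(1-\delta)N/m$ oscillators each and are equidistant up to $C\delta$.

If all phases of $\theta$ lie in the $m$ arcs, there is no exceptional set, and {\rm(P2)} can be replaced by $V'(0)<0$.
\end{lemma}

\begin{proof}
In the $l$-th arc choose a set $I_l$ of $\lceil(1-\delta)N/m\rceil$ oscillators, called a core. After a translation by $2\pi\mathbb Z^N$ we have $|\theta_j-c-a_l|\le\delta$ for $j\in I_l$.

\textit{Linearization.} Call $x\in\mathbb R^N$ a reference state if $x_j=a_l$ on $I_l$ and $V(x_j)=V(0)$ for all $j$. Let $\bar\xi_l$ denote the mean of $\xi$ over $I_l$, and put
\[
(\mathcal A\xi)_j=V'(x_j)\xi_j-\frac1m\sum_lZ'(x_j-a_l)\bar\xi_l .
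\]
The cores contain all but a fraction $\delta$ of the population. Hence, by (\ref{euler}),
\begin{equation}
DK(\theta)=I+\varkappa\mathcal A+O(\varkappa\delta)\qquad\text{for }|\theta-x|=O(\delta).\label{lin}
\end{equation}

The operator $\mathcal A$ acts on the vector of means by a circulant matrix. Its eigenvalues are $\nu_1,\dots,\nu_{m-1}$ and $0$, the last belonging to the constants. On vectors with zero means, $\mathcal A$ is diagonal with entries $V'(0)$ or $V'(x_u)$. Modulo constants, $\mathcal A$ is therefore annihilated by the fixed polynomial
\[
(z-V'(0))(z-V'(x_u))\prod_q(z-\nu_q),
\]
which has no roots on the imaginary axis. Since $\|\mathcal A\|\le C$, the stable and unstable projections and the exponential estimates for $e^{t\mathcal A}$ are uniform in $N$ and $x$.

Thus there are $c_0>0$ and a norm $\max(|\xi^s|_*,|\xi^u|_*)$, uniformly equivalent to $|\xi|$, in which $I+\varkappa\mathcal A$ contracts the stable part by a factor $1-c_0\varkappa$ and expands the unstable part by a factor $1+c_0\varkappa$. The unstable space is spanned by the coordinate vectors $e_j$ with $V'(x_j)>0$.

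\textit{The cores persist.} Put $\xi_j=\theta_j-a_l$ for $j\in I_l$. Wherever the other oscillators are, the core coordinates obey
\[
\xi\mapsto\xi+\varkappa\big(\mathcal A\xi+O(|\xi|^2+\delta)\big)
\]
modulo constants. Here $\mathcal A$ is restricted to the cores and has no unstable part. Hence $|\xi|\le C\delta$ for all time.

\textit{The other oscillators settle.} Let $c_n$ be the mean of $\xi$ over the cores after $n$ rounds. Then $c_{n+1}-c_n=\varkappa(V(0)+O(\delta))$. For every $j$, the relative phase $y_j=\theta_j-c_n$ obeys
\[
y_j\mapsto y_j+\varkappa\big(V(y_j)-V(0)+O(\delta)\big).
\]
Outside the $C\delta$-neighborhoods of the simple zeros of $V-V(0)$, it moves monotonically towards a stable zero, by steps bounded away from zero. The neighborhood of a stable zero is forward invariant. So, from some time on, the orbit stays in a ball $U=\{|\theta-x|\le C\delta\}$ around one reference state.

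\textit{Conclusion.} Suppose that $V'(x_j)>0$ for some $j$, and consider two orbits in $U$ which initially differ by a nonzero multiple of $e_j$. By (\ref{lin}), their difference stays in the cone $|\xi^u|_*\ge|\xi^s|_*$ and grows geometrically. They cannot both remain in $U$. The closed set of points which never leave $U$ thus meets each line parallel to $e_j$ at most once, and it is null by Fubini's theorem. Its preimages under the diffeomorphisms $K^n$ are null too. There are countably many choices of cores and reference states, so this case occurs only for a null set of $\theta$.

Otherwise, $K$ is a contraction on $U$, and the orbit converges to a stable fixed point. If $x_i\equiv x_j$ modulo $2\pi$, the two oscillators receive the same pulses. In each round their distance on the circle is multiplied by $1+\varkappa V'(0)+O(\varkappa\delta)<1$. Hence the limit has exactly $m$ clusters, each containing one core.

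If all phases start in the arcs, every $y_j$ starts near a stable zero and stays there. Only the last case occurs, and $x_u$ plays no role.
\end{proof}

\subsection{Random initial conditions}

\begin{proof}[Proof of Theorem~\ref{th1}]
Take $\delta'\le\min(\delta,\delta_0)$ with $C\delta'\le\delta$, where $C$ is from Lemma~\ref{lem2}. By (P1), choose $T$ such that $\Theta_p(T)$ is $\delta'/2$-clustered. Apply Lemma~\ref{lem1} with accuracy $\delta'/2$, and then Lemma~\ref{lem2}. For any fixed $M$, small $\varkappa$ and large $N$, almost every initial state satisfying (\ref{cone}) then has the required limit. It remains to estimate the probability of (\ref{cone}).

The quantity $\|\theta-\id\|/2\pi$ is the Kolmogorov distance between the empirical distribution of the initial phases and the uniform one. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, it exceeds $u$ with probability at most $2e^{-2Nu^2}$. Thus $\|\theta-\id\|\le c_1\varkappa$ with probability at least $1-2e^{-c\varkappa^2N}$, where $c=c_1^2/2\pi^2$.

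On this event $\pi/N\le c_1\varkappa$, because $\theta$ is a step function. So (\ref{splay}) gives
\[
\xi=\theta-\theta^*=-\varkappa\chi+O\big((c_1+\varkappa)\varkappa\big).
\]
We have $\Pi\chi\ne0$ since $\hat Z_m\neq0$. For small $c_1$ and $\varkappa$, this yields (\ref{cone}), with $c_1$ and $M$ depending only on $Z$. This proves the first assertion.

For the second, it suffices to consider sequences along which $\varkappa\sqrt N$ has a finite limit. By Donsker's theorem for the uniform quantile process and (\ref{splay}), $\sqrt N\xi$ converges in law to a scaled Brownian bridge plus a multiple of $\chi$. The $m$-th Fourier coefficient of this limit is almost surely nonzero. Hence the limiting probability of (\ref{cone}) is arbitrarily close to one when $M$ is large.
\end{proof}

\section{Unimodal phase-response curves}\label{sec5}

\subsection{Two-cluster states for $Z_\beta$}

\begin{proof}[Proof of Theorem~\ref{th2}]
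Let $s=2\beta-1\in(0,1/2]$ and $q(t)=\frac{\pi s}2(1-t^2)$. The substitution $\varphi=\pi(1+t)$ in (\ref{Zb}) gives
\[
\Lambda_k=\frac{ik}2\big(J_{k-1}+\overline{J_{k+1}}\big),\qquad J_n=(-1)^n\int_0^1e^{iq}\cos n\pi t\,dt .
\]

\textit{The first two harmonics.} We have $\lambda_1=-\frac12\int_0^1\sin q\,(1-\cos2\pi t)\,dt<0$ and
\[
\lambda_2=\int_0^1\sin q\,(\cos\pi t-\cos3\pi t)\,dt,
\]
\[
\Im\Lambda_2=\int_0^1(1-\cos q)(\cos\pi t+\cos3\pi t)\,dt .
\]
The functions $\sin\pi t\mp\frac13\sin3\pi t$ are nonnegative on $[0,1]$. Integration by parts therefore shows that $\int_0^1g(q)(\cos\pi t\mp\cos3\pi t)\,dt\ge0$ for increasing $g$. Taking for $g$ the functions $\sin q-q+q^3/6$, $1-\cos q$ and $q^2/2-1+\cos q$, we get
\[
\lambda_2\ge\frac{8s}{9\pi}-0.169s^3\ge0.24s,\qquad0\le\Im\Lambda_2\le\frac{82s^2}{27\pi^2}\le0.154s .
\]
In particular, $B<6/5$.

\textit{Higher harmonics.} Five integrations by parts give, for $n\ge1$,
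\[
\Big|J_n+\frac{is}{\pi n^2}-\frac{3s^2/\pi-is^3}{\pi n^4}\Big|\le\frac{s^3}{\pi n^5}\Big(\frac{15}{2\pi}+\frac{5s}2+\frac{\pi s^2}6\Big)\le\frac{3.77s^3}{\pi n^5}.
\]
Hence, for $k\ge3$,
\[
\Lambda_k=\frac{2s}\pi\,\frac{k^2}{(k^2-1)^2}\,(1+d_k+ie_k+r_k),
\]
where
\[
d_k=\frac{2s^2(k^2+1)}{(k^2-1)^2},\qquad e_k=\frac{3s(k^4+6k^2+1)}{2\pi k(k^2-1)^2},
\]
\[
|r_k|\le1.885s^2\,\frac{k^4+10k^2+5}{(k^2-1)^3}.
\]
It follows that $\lambda_k<0.12s$ for $k\ge3$, which proves (H1).

For $k\ge4$ we have $d_k\le0.61/k^2$, $e_k\le0.375/k$ and $|r_k|\le0.95/k^2$. Thus $|1+d_k+ie_k+r_k|\le1+2/k^2$. Put $A=s/(2\pi\lambda_2)<2/3$. For $k=2j\ge4$,
\[
\alpha_j=A\,p_k\,(1+d_k+ie_k+r_k),\qquad p_k=\frac{k^2(k^2-4)}{(k^2-1)^2}\in\Big[0.853,\,1-\frac2{k^2}\Big].
\]
So $|\alpha_j|\le A$ and $|\alpha_j/A-1|\le(0.147^2+0.094^2)^{1/2}+0.06<1/4$. This is (H3)(b). Finally, $Z_\beta'(\pi)=-\sin(\pi s/2)<0$, which is (H2).

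\textit{Three clusters.} Now let $s\in(0,1]$, $m=3$ and $d=4\pi s/9$. Then
\[
3V'(0)=Z_\beta'(2\pi/3)+Z_\beta'(4\pi/3)=-\sin d+\frac s{\sqrt3}\cos d<0,
\]
because $\tan d\ge d>s/\sqrt3$. Also $\Re\nu_1=\Re\nu_2=\frac32V'(0)<0$. Divide the oscillators as evenly as possible among three equidistant arcs of half-width $\delta_0$. They all start in their assigned arcs with probability $(\delta_0/\pi)^N$. For large $N$ and $\varkappa\le\delta_0$, the last part of Lemma~\ref{lem2} applies to these states.
\end{proof}

\subsection{An arbitrary number of clusters}

Let $Z$ be a trigonometric polynomial of degree $m$ which satisfies (H1). Then all $\alpha_k$ vanish, and $\Re\nu_q=\lambda_q+\lambda_{m-q}-2\lambda_m<0$. So (H2) and (H3) hold automatically. For example, Theorem~\ref{th1} applies with $m=2$ to $(1-\cos\varphi)(1+\varepsilon\sin\varphi)$ for every $\varepsilon>0$.

\begin{proof}[Proof of Theorem~\ref{th3}]
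For $\varepsilon>0$ take
\[
Z(\varphi)=1-\cos\varphi-\varepsilon\Big(\sin m\varphi+\frac m2\sin\varphi-\frac{3m}4\sin2\varphi\Big).
\]
The nonzero growth rates are $\lambda_m=m\varepsilon/2$, $\lambda_1=m\varepsilon/4$ and $\lambda_2=-3m\varepsilon/4$, so (H1)--(H3) hold. We have $Z(0)=Z'(0)=0$. For small $\varepsilon$, $Z$ is $C^2$-close to $1-\cos\varphi$, so it has exactly two critical points and is positive on $(0,2\pi)$. Its maximum lies in $(\pi,2\pi)$ because $Z'(\pi)\ge m\varepsilon>0$.
\end{proof}

\section{Conclusions}

Under (H1)--(H3), a large, weakly coupled population with random initial phases forms, with high probability, as many clusters as the fastest growing harmonic has wavelengths. Every oscillator eventually joins one of them. Other attractors can exist, but their basins are exponentially small. For $Z_\beta$ with $1/2<\beta\le3/4$ this explains why two clusters emerge although three are stable too. Theorem~\ref{th3} shows that the rule based on the position of the maximum does not extend to all unimodal PRCs.

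Two restrictions remain. The constant $\varkappa_0$ is not explicit, so we do not claim to cover the value $\varkappa=0.5$ used in the simulations of \cite{LY1}. The selection of two clusters for $3/4<\beta\le1$ is also not proved here. Hypothesis (H3) enters only through (P1) and (P2), so another proof of these two properties would extend Theorem~\ref{th1}.

\section{Appendix: Existence of a heteroclinic orbit}

\begin{theorem}\label{th4}
Hypotheses {\rm(H1)} and {\rm(H3)} imply {\rm(P1)} and {\rm(P2)}.
\end{theorem}

For a single harmonic, the phases move by M\"obius transformations \cite{WS,MMS}, and the unstable manifold of the incoherent state consists of Poisson kernels \cite{OA,KL}. Infinitesimal perturbations of this structure are studied in \cite{VRP}. We need perturbations of finite size, up to the collapse. We therefore project the dynamics onto the Poisson kernels in the Hellinger metric, as is done in projection filters \cite{BHL}. In this metric, transport does not amplify the error, and the remainder of the projection tends to zero as the kernel concentrates.

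\begin{proof}
\textit{Step 1: Reduction.} Put $\psi=m(\Theta_p-\hat Z_0t)$ and use $2\lambda t$ as the new time $t$. Let $\rho$ be the distribution of $\psi$ on the circle, and $\rho_k=\int e^{-ik\psi}d\rho$. Since $\xi_p$ is $2\pi/m$-periodic, $Z$ may be replaced by $V$ in $F$. We obtain $\dot\psi=v(\psi)$ with
\[
v(\psi)=\int\Gamma(\psi-\psi')\,d\rho(\psi')=-\Im\sum_{k\ge1}u_ke^{ik\psi},\qquad u_k=\gamma_k\rho_k,
\]
\[
\Gamma(\psi)=\frac m{2\lambda}\big(V(\psi/m)-\hat Z_0\big)=-\Im\sum_{k\ge1}\gamma_ke^{ik\psi},\qquad\gamma_k=\frac{\Lambda_{km}}{k\lambda}.
\]
Here $\Re\gamma_1=1$, $|\gamma_1|=B$, and $\gamma_k=\alpha_k/(k^3-k)$ for $k\ge2$. By the $m$-fold symmetry, (P1) follows once $\rho$ is shown to concentrate at a single moving point.

By (\ref{Theta}), as $t\to-\infty$ we have $\|v\|_{C^1}=O(e^{t/2})$ and $\rho_1=a_0e^{\gamma_1t/2}+O(e^t)$ with $a_0\ne0$. The flow $\Phi_t$ of $v$ from time $-\infty$ is therefore a $C^1$ diffeomorphism of the circle. It carries the uniform measure to $\rho$, whose density, also denoted by $\rho$, is $1+O(e^{t/2})$.

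\textit{Step 2: The reference kernel.} Let $P$ be the Poisson kernel with center $\zeta$, that is, the density of the image of the uniform measure under
\[
z=\mathcal M(w)=\frac{w+\zeta}{1+\bar\zeta w},\qquad z=e^{i\psi}.
\]
Put $U(z)=\sum u_kz^{k+1}$ and
\[
W(w)=\frac{U(\mathcal M(w))}{\mathcal M'(w)}=\sum_{n\ge-1}W_nw^{n+1}.
\]
The pullback of $v$ by $\mathcal M$ is $-\Im\sum W_nw^n$. The terms with $n\le1$ form a M\"obius field, and we let $P$ be transported by this part of $v$. This means
\[
\dot\zeta=\tfrac12(1-|\zeta|^2)\big(\overline{W_1}-W_{-1}\big).
\]
Near $t=-\infty$ the right-hand side is $\frac12\bar u_1+O(|\zeta|e^{t/2})$. We take the solution with $\zeta(-\infty)=0$, for which $\zeta=\bar\rho_1+O(e^t)$.

Write $r=|\zeta|$, $h=\sqrt{1-r^2}$ and $y=1-h$. At any given instant we rotate the circle so that $\zeta=r$. Then
\[
W_{-1}=\frac{U(r)}{h^2},\qquad W_1=\frac{r^2U(r)}{h^2}+rU'(r)+\frac{h^2}2U''(r).
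\]
This gives $\dot r=\frac12rh^2\mathcal G$, or equivalently
\begin{equation}
\dot y=\frac{r^2h}2\,\mathcal G,\qquad\mathcal G=\frac{\Re(\gamma_1\rho_1)}r+\frac1{r^2}\sum_{k\ge2}\ell_kr^k\Re(\alpha_k\rho_k),\label{ydot}
\end{equation}
where $\ell_k=\frac12\big(\frac1{k-1}-\frac{r^2}{k+1}\big)>0$. Summing the series and using $\log h\ge-r^2/(2h)$, we find
\begin{equation}
\begin{aligned}
\sum_{k\ge2}\ell_kr^k&=\frac{r^2(2+r)}4\le\frac34r^2,\\
\sum_{k\ge2}\ell_kr^{2k}&=\frac{r^2(2+r^2)}4+h^2\log h\ge r^2\Big(y-\frac{y^2}4\Big).
\end{aligned}\label{sums}
\end{equation}
In particular, $r\mathcal G$ is bounded, so $r<1$ for all time.

\textit{Step 3: Growth of the error.} Let $\langle\cdot\rangle$ be the mean over the circle. Define $\sigma\in[0,1)$ by $\langle\sqrt{\rho P}\rangle=\sqrt{1-\sigma^2}$. Then
\[
\sqrt\rho=\sqrt P\big(\sqrt{1-\sigma^2}+\sigma e\big),\qquad\langle eP\rangle=0,\quad\langle e^2P\rangle=1.
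\]
Under $P$, each function $\cos(k\psi+\mathrm{const})$ has variance $(1-r^{2k})/2$. Squaring and applying the Cauchy--Schwarz inequality yields
\begin{equation}
|\rho_k-(1-\sigma^2)r^k|\le\sigma^2+\sigma\sqrt{2(1-r^{2k})}\le\epsilon:=\sigma^2+\sqrt2\,\sigma.\label{moments}
\end{equation}

Next we differentiate $\langle\sqrt{\rho P}\rangle=\langle\sqrt{P(\Phi_t)\Phi_t'}\rangle$. The derivative equals $\frac12\langle\sqrt{\rho P}\,\phi\rangle$, where $\phi=(\partial_tP+(vP)')/P$. By the choice of $\zeta$, in the variable $w$ we have $\phi=-\Re\sum_{n\ge2}nW_nw^n$. Since $\langle\phi P\rangle=0$, it follows that, wherever $\sigma>0$,
\begin{equation}
\dot\sigma\le\frac12\langle\phi^2P\rangle^{1/2}=\frac{\mathcal N(u)}{2\sqrt2},\qquad\mathcal N(u)^2=\sum_{n\ge2}n^2|W_n|^2.\label{sdot}
\end{equation}

We claim that $\mathcal N(u)\le\mathcal N(\tilde u)$ whenever $|u_k|\le\tilde u_k$ for all $k\ge2$. Write $\mathcal N(u)^2=\sum Q_{kl}u_k\bar u_l$. Because $\mathcal M$ is a M\"obius map,
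\begin{equation}
W'''=U'''(\mathcal M)\,(\mathcal M')^2.\label{third}
\end{equation}
For $u_k=a^k$ with small real $a$, this gives
\[
W_n=\frac{a^2h^4}{(1-ar)^4}\Big(\frac{a-r}{1-ar}\Big)^{n-2},\qquad n\ge2.
\]
Using $n^2=n(n-1)+(n-1)+1$ and $D=h^2/((1-ar)(1-br))$, we obtain
\[
\sum_{k,l}Q_{kl}a^kb^l=a^2b^2\Big(\frac{2D}{(1-ab)^3}+\frac{D^2}{(1-ab)^2}+\frac{D^3}{1-ab}\Big).
\]
All coefficients on the right are nonnegative, and those with $k=1$ or $l=1$ vanish. This proves the claim. We apply it with two majorants.

For $\tilde u_k=r^k/(k^3-k)$, (\ref{third}) gives $W'''=r^2h^2(1+rw)^{-3}$, so $|W_n|=h^2r^n/(2(n+1))$. Jensen's inequality for the concave function $n^2/(n+1)^2$, with weights $h^2r^{2n-4}$, gives
\[
\mathcal N(\tilde u)\le\frac{hr^2}2\cdot\frac{2-r^2}{3-2r^2}.
\]

For $\tilde u_k=1/(k^3-k)$, we get $W'''=(1+r)h^2(1-w)^{-1}(1+rw)^{-3}$. With $\tau=h/(1+r)$, partial fractions give
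\[
\frac{nW_n}{h^2}=\frac{1-(-r)^{n-1}}{(1+r)^2(n^2-1)}-\frac{(-r)^{n-1}}2\Big(1+\frac{\tau^2}{n+1}\Big).
\]
Since $\sum_{n\ge2}(n^2-1)^{-2}<0.135$, the triangle inequality yields
\[
\frac2h\,\mathcal N(\tilde u)\le0.735\tau+r\Big(1+\frac{\tau^2}3\Big)\le1.1 .
\]
For the last inequality, insert $r=(1-\tau^2)/(1+\tau^2)$. The difference of its two sides, multiplied by $1+\tau^2$, is at least
\[
(0.1-0.735\tau+1.355\tau^2)+\tau^2(0.41-0.735\tau+\tau^2/3),
\]
and both quadratics have negative discriminant.

Now $|u_k|\le A\min\{r^k+\epsilon,1\}/(k^3-k)$ for $k\ge2$. So (\ref{sdot}) becomes
\begin{equation}
\dot\sigma\le\frac{r^2h}2\,\mathcal F,\qquad\mathcal F=\frac A{2\sqrt2}\min\Big\{\frac{2-r^2}{3-2r^2}+\frac{1.1\,\epsilon}{r^2},\ \frac{1.1}{r^2}\Big\}.\label{F}
\end{equation}

\textit{Step 4: A barrier.} We shall find an increasing piecewise linear function $b$ on $[0,1]$, with $b(0)=0$, such that
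\begin{equation}
\mathcal G\ge0.4\quad\text{and}\quad\mathcal F<b'(y)\,\mathcal G\qquad\text{whenever }\sigma\le b(y).\label{bar}
\end{equation}
By (\ref{moments}), the first term of $\mathcal G$ is at least
\[
\mathcal G_0=1-\sigma^2-\frac Br\big(\sigma^2+\sqrt2\,\sigma h\big).
\]

In case (a), take $b(y)=y/(4B)$. Then $\sigma\le r^2/(4B)$, and $\mathcal F\le0.104/B$. From (\ref{sums}) and $rh\le1/2$ we get
\[
\mathcal G\ge\mathcal G_0-\frac34A\ge1-\frac18-\frac{\sqrt2}8-\frac3{20}>0.54 .
\]
This proves (\ref{bar}).

In case (b), $\Re\alpha_k\ge\frac34A$. So (\ref{sums}) and (\ref{moments}) give
\begin{equation}
\mathcal G\ge\mathcal G_0+\frac34A\Big[(1-\sigma^2)\Big(y-\frac{y^2}4\Big)-\epsilon\Big].\label{Gb}
\end{equation}
Let $b$ interpolate linearly the values $b_i$ at $y_i=i/10$ in the following table.

\begin{center}\footnotesize
\begin{tabular}{c|cccccccccc}
$i$&1&2&3&4&5&6&7&8&9&10\\\hline
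$b_i$&.025&.052&.081&.112&.146&.184&.225&.266&.307&.348\\
$b'$&.25&.27&.29&.31&.34&.38&.41&.41&.41&.41\\
$\mathcal F\le$&.212&.225&.239&.256&.276&.298&.309&.285&.271&.262\\
$\mathcal G\ge$&.88&.86&.86&.85&.83&.81&.78&.74&.71&.67
\end{tabular}
\end{center}

The last two rows hold for $A=2/3$, $y\in[y_{i-1},y_i]$ and $\sigma\le b(y)$. They are obtained as follows. Since $b$ is convex, $b/r^2=b/(y(2-y))$ increases with $y$, and so does $b/r$. Let $r_i^2=y_i(2-y_i)$ and $\epsilon_i=b_i^2+\sqrt2\,b_i$. For $i\le6$ we bound the first entry of the minimum in (\ref{F}) by its value at $(r_i,\epsilon_i)$. For $i\ge7$ we bound the second entry by its value at $r_{i-1}$. The right-hand side of (\ref{Gb}) is at least
\[
(1-b_i^2)\Big(1+\frac{y_{i-1}}2-\frac{y_{i-1}^2}8\Big)-\frac{1.2}{r_i}\Big(b_i^2+\sqrt2\,b_i(1-y_{i-1})\Big)-\frac{\epsilon_i}2 .
\]
Each column verifies (\ref{bar}) for $A=2/3$. For $A=0$ we have $\mathcal F=0$, and $\mathcal G_0>0.4$ because $\sigma\le0.35r^2$. Both $\mathcal F$ and the bound (\ref{Gb}) are affine in $A$, so (\ref{bar}) holds for all $A\in[0,2/3]$.

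The orbit starts below the barrier. Indeed, near $t=-\infty$ we have $\sigma=O(e^{t/2})$ and $r^2\sim|a_0|^2e^t$, and (\ref{F}) gives $\dot\sigma\le0.118Ar^2+0.19\sigma$. Since $0.19<1/2$, integration from $-\infty$ yields
\[
\limsup_{t\to-\infty}\frac\sigma y\le0.3A<b'(0).
\]
By (\ref{ydot}), (\ref{F}) and (\ref{bar}), the inequality $\sigma<b(y)$ persists for all time, and $r\to1$. In both cases,
\[
\sigma^2\le b(1)^2<0.15/B.
\]
For any arc $I$ we have $\sqrt{1-\sigma^2}\le\sqrt{\rho(I)}+\sqrt{P(I^c)}$. Consequently, any arc of fixed length centered at $\arg\zeta$ eventually carries $\rho$-mass at least $1-0.15/B$.

\textit{Step 5: Absorption of the remaining mass.} Put
\[
E(d,\psi)=\Gamma'(d-\psi)-\cot\frac d2\,\big(\Gamma(d-\psi)-\Gamma(-\psi)\big).
\]
With $z=e^{id}$, this equals
\[
\Re\sum_{k\ge1}\gamma_ke^{-ik\psi}\Big(1+2\sum_{j=1}^{k-1}z^j-(k-1)z^k\Big).
\]
Since $\sum_{k\ge2}(3k-2)/(k^3-k)=7/4$, the function $E$ is continuous on the torus and
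\[
|E|\le B+\tfrac74A\le\tfrac{13}6B,\qquad E(0,\psi)=-\Gamma'(-\psi).
\]
In case (a), $E(d,0)\ge1-7/20$. For case (b), note that if all $\alpha_k$ were equal to $1$, the terms with $k\ge2$ would sum to $\frac14+\frac12\cos d$ at $\psi=0$. Hence $E(d,0)\ge1-\frac A4-\frac74\cdot\frac A4\ge\frac{13}{24}$. In both cases $E(d,0)>1/2$.

This proves (P2). Indeed, $\Gamma'(0)=-E(0,0)<0$, and the derivative of
\[
\frac{\Gamma(d)-\Gamma(0)}{1-\cos d}
\]
is $E(d,0)/(1-\cos d)>0$. So this quotient increases from $-\infty$ to $+\infty$ on $(0,2\pi)$ and has exactly one zero, at which $\Gamma'>0$.

Choose $\delta>0$ such that $E(d,\psi)\ge1/2$ for $|\psi|\le2\delta$. If the arc $[\psi_0-\delta,\psi_0+\delta]$ has mass at least $1-0.15/B$, then for every $\psi$ in it and every $d$,
\begin{equation}
\int E(d,\psi'-\psi)\,d\rho(\psi')\ge\frac{0.85}2-0.15\cdot\frac{13}6=0.1 .\label{Epos}
\end{equation}
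For $d=0$ this says that $v'\le-0.1$ on the arc. By Step~4, such an arc exists at some time $t_1$. From then on, let its center $\psi_0(t)$ move with the flow. The arc is forward invariant, so the mass condition persists. Every trajectory which enters the arc converges to $\psi_0(t)$.

Consider a trajectory $\psi=\Phi_t(x)$ which never enters it. Then $d=\psi-\psi_0\in[\delta,2\pi-\delta]$ for $t\ge t_1$, and by (\ref{Epos})
\[
\frac{\mathrm d}{\mathrm dt}\log\frac{\Phi_t'(x)}{1-\cos d}=v'(\psi)-\cot\frac d2\,\big(v(\psi)-v(\psi_0)\big)\ge0.1 .
\]
Hence $\Phi_t'(x)\to\infty$. Since $\langle\Phi_t'\rangle=1$, Fatou's lemma shows that such $x$ form a null set. Thus all the mass converges to $\psi_0(t)$, which proves (P1).
\end{proof}

\end{document}
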